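# No fitter transform: The limits of pivotal variable selection for time-to-event data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Cutsem and Sardy select variables in Cox's model by penalizing the square root of the minus-log-partial likelihood, and prove that the penalty level is pivotal when $\log p=o(\log n)$. We determine what other transforms can achieve. Their dimension condition is necessary for every transform whose derivative oscillates at most $\exp(n^{1/12})$ times. Some such restriction is unavoidable: a transform that reads the power of two in the partial likelihood stays pivotal when $\log p$ is a power of $n$. With Gaussian covariates and a signal of growing norm $\Gamma$, the true model satisfies the stationarity condition of the level-$\alpha$ criterion with probability $(1-\alpha)^{\exp(\log p\,\log\Gamma/\log n)}+o(1)$, and no concave transform guarantees more. With $s$ coefficients of order one, support recovery is thus lost once $\log s\,\log p\gg\log n$.

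## 1 Introduction

### 1.1 Setting

A survival study follows $n$ subjects with covariates $x_i\in\mathbb R^p$, the rows of a matrix $X$. Subject $i$ has an event time $T_i$ and a censoring time $C_i$. One records $Y_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i\le C_i\}$. In the model of Cox (1972), $T_i$ has hazard $h_0(t)\exp(x_i^{\rm T}\beta^*)$ with $h_0$ unknown. Variable selection aims at the support $\mathcal S$ of $\beta^*$, of size $s$, and is based on the loss
$$l_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\log\sum_{j:Y_j\ge Y_i}\exp\{(x_j-x_i)^{\rm T}\beta\}.$$

### 1.2 The pivotal information criterion

The pivotal information criterion (PIC) of Sardy, van Cutsem and van de Geer (2026) extends the square-root lasso (Belloni et al., 2011). For Cox's model it reads
$$\phi_n\{l_n(\beta)\}+\lambda_n\sum_{j=1}^p\rho_n(|\beta_j|).\tag{1}$$
A *transform* $\phi_n$ is a function on $(0,\infty)$ with a continuous positive derivative. A *penalty* $\rho_n$ is continuously differentiable on $[0,\infty)$, with $\rho_n(0)=0$, $\rho_n'(0)=1$ and $0\le\rho_n'\le1$. The lasso, SCAD and MCP are examples.

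At a stationary point of (1), every zero coefficient satisfies $\phi_n'\{l_n(\beta)\}|\partial_jl_n(\beta)|\le\lambda_n$. The origin is therefore stationary exactly when
$$\Lambda=\phi_n'\{l_n(0)\}\,\|\nabla l_n(0)\|_\infty$$
is at most $\lambda_n$. PIC takes for $\lambda_n$ the upper $\alpha$-quantile of $\Lambda$ under $H_0:\beta^*=0$. The transform is meant to free this quantile from $h_0$ and from the censoring law.

### 1.3 Guarantees for transformed likelihoods

Three kinds of guarantee are available.

The first concerns Cox's model under $H_0$. Van Cutsem and Sardy (2025) prove that the square root is asymptotically pivotal if $\log p=o(\log n)$, and argue to first order that no other transform is. Their condition excludes $p=n^a$ for every $a>0$. Under alternatives, they explain heuristically that fitting the signal lowers the threshold faced by noise covariates, and they leave the theory open.

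The second concerns location-scale regression. There, van de Geer et al. (2025) show under sparsity and irrepresentability conditions that the null calibration survives the presence of a signal. With a penalty close to the null quantile, no noise covariate is selected with probability at least $1-\alpha+o(1)$.

The third concerns the untransformed partial likelihood. Bradic et al. (2011) prove oracle properties and Huang et al. (2013) prove oracle inequalities, for penalties large enough to dominate the score.

These are all sufficient conditions. We supply lower bounds, for the square root and for its possible replacements. First, we show that $\log p=o(\log n)$ is necessary for all transforms up to a stretched-exponential roughness. Second, we construct an exponentially rough transform that escapes this bound. Finally, we compute the limiting probability that PIC accepts the true model, and show that no concave transform improves it. The transition occurs at $\log s\,\log p\asymp\log n$, far below the usual $s\log p\asymp n$.

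### 1.4 Notation and roughness

We write $d=\sum_i\Delta_i$ for the number of events and $R_i=\#\{j:Y_j\ge Y_i\}$ for the size of a risk set. Under $H_0$, $\vartheta$ denotes the pair formed by $h_0$ and the censoring law, and $p_0={\rm pr}(\Delta_i=1)$. The standard normal tail is $\bar\Phi=1-\Phi$, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c$ and $K$ may change from line to line.

The *roughness* $V(\phi_n)$ of a transform is the total variation of $\phi_n'/(1+\phi_n')$ on $[1,\log n]$. If this interval splits into $k$ pieces on each of which $\phi_n$ is concave or convex, then $V(\phi_n)\le k$. Powers, logarithms and exponentials have roughness at most one.

## 2 Limits of PIC for Cox's model

### 2.1 A lower bound on pivotality

We work under the conditions of van Cutsem and Sardy (2025).

**Assumption 1.** The pairs $(T_i,C_i)$ are independent copies of a pair of independent continuous times, whose law involves neither $X$ nor $n$. Follow-up stops at a time $\tau$ with ${\rm pr}(Y_i\ge\tau)>0$, $h_0$ is bounded on $[0,\tau]$, and $p_0>0$.

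**Assumption 2.** The design is deterministic, with $\sum_ix_{ij}=0$, $\sum_ix_{ij}^2=n$ and $|x_{ij}|\le B_n$.

**Assumption 3.** For some $\nu>0$, $B_n^4\log^7(pn)=O(n^{1-\nu})$.

Let $Z\sim\mathcal N(0,X^{\rm T}X/n)$ and $W=(n/p_0)^{1/2}\|\nabla l_n(0)\|_\infty$. Lemma 1 of that paper states that, under these assumptions,
$$\sup_t|{\rm pr}_\vartheta(W\le t)-{\rm pr}(\|Z\|_\infty\le t)|\to0.\tag{2}$$
We let $\phi_n$ depend on $n$ and $X$, so that it absorbs any normalizing constant, and we measure its error by
$$D_n(\vartheta)=\sup_t|{\rm pr}_\vartheta(n^{1/2}\Lambda\le t)-{\rm pr}(\|Z\|_\infty\le t)|.$$
Their Theorem 1 gives $D_n(\vartheta)\to0$ for every $\vartheta$ when $\log p=o(\log n)$ and
$$\phi_n(u)=2\{(\log n-1)u\}^{1/2}.\tag{3}$$

**Theorem 1.** *Let assumptions 2 and 3 hold, let the off-diagonal entries of $X^{\rm T}X/n$ be at most $1/\log p$, and suppose that $\log p/\log n\not\to0$. Let $\phi_n$ be any transforms with $V(\phi_n)\le\exp(n^{1/12})$. With $\vartheta$ ranging over assumption 1:*

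*(i) In every interval $I\subset(0,0.8]$ of positive length there is a $p_0$, attained by a $\vartheta$ with exponential event and censoring times, for which $D_n(\vartheta)\not\to0$.*

*(ii) $\sup_\vartheta\limsup_nD_n(\vartheta)\ge1/2$.*

*(iii) If the $\phi_n$ are concave, then for all $\lambda_n>0$ and $\varepsilon>0$ there is a $\vartheta$ whose level ${\rm pr}_\vartheta(\Lambda>\lambda_n)$ leaves $[\varepsilon,1-\varepsilon]$ for infinitely many $n$.*

The proof is in Appendix A. Standardized Gaussian designs with $p=n^a$ satisfy the conditions with probability tending to one. Part (i) shows that ordinary censoring, say about $30\%$, already defeats pivotality. Parts (ii) and (iii) use heavy censoring.

By (2), the task of $\phi_n'\{l_n(0)\}$ is to estimate $p_0^{-1/2}$ with relative error $o(1/\log p)$. A change in the timing of censoring moves $l_n(0)$ as much as a relative change of order $1/\log n$ in $p_0$, so the size of the loss is not informative enough. The difficulty is that $l_n(0)$ is discrete, and its later digits could reveal $p_0$. We exclude this by a normal approximation that remains valid at the scale $\exp(-n^{1/12})$. The closest result we know on the fine structure of sums of logarithms of integers is that of Berend and Harmse (1993) on divisors of $n!$, at the scale $\exp(-c\log^2n)$.

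**Remark 1.** The constant $1/2$ is attained. Take $\phi_n'(u)=n^{\sin(\omega u)}$ with $\omega=(n/\log n)^{1/2}$, whose roughness is $O(n)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $l_n(0)=(d/n)\log n+c_\vartheta+O_{\rm pr}(n^{-1/2})$ for a constant $c_\vartheta$. The binomial characteristic function then shows that $\omega l_n(0)$ is asymptotically uniform modulo $2\pi$. Hence $n^{1/2}\Lambda/W$ is either very large or very small, each with limiting probability $1/2$, and $D_n(\vartheta)\to1/2$. This $\Lambda$ has a limit law free of $\vartheta$ on the logarithmic scale, but it amounts to tossing a coin. That is why $D_n$ fixes the target law.

### 2.2 An arithmetic transform

The last digits of the loss do reveal $p_0$. Indeed,
$$M=\exp\{nl_n(0)\}=\prod_{i:\Delta_i=1}R_i$$
is a product of $d$ distinct integers in $\{1,\dots,n\}$. Let ${\rm ord}_2(m)$ be the exponent of $2$ in the integer $m$. Over any long run of consecutive integers this exponent averages to one, so ${\rm ord}_2(M)$ should be close to $d$ wherever the events fall.

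For each of the at most $2^n$ products $m$ of a subset of $\{1,\dots,n\}$, set
$$\phi_n'(n^{-1}\log m)=\bigl[n/\max\{1,{\rm ord}_2(m)\}\bigr]^{1/2}.\tag{4}$$
Interpolate smoothly and monotonically between consecutive points, extend by a constant, and integrate.

**Theorem 2.** *The transform (4) depends on $n$ only and has $V(\phi_n)\le2^n$. Under assumptions 1–3 it satisfies $D_n(\vartheta)\to0$ for every $\vartheta$, with no further condition on $p$ or $X$.*

The proof is in Appendix B. For bounded designs, the admissible dimension grows from $n^{o(1)}$ to $\exp(n^{1/7-\varepsilon})$. For the designs of Theorem 1, the least roughness that gives pivotality therefore satisfies $\log\log V\asymp\log n$. We do not propose to optimize a criterion built on (4). It shows that the lower bound needs a roughness condition, and that ours has the right form.

### 2.3 Behaviour under alternatives

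Let $\Gamma=\|\beta^*\|$.

**Assumption 4.** The $x_i$ are independent $\mathcal N(0,I_p)$ and the $T_i$ follow Cox's model. The $C_i$, which include any end of study, are independent and identically distributed, and independent of the covariates and event times. The laws may vary with $n$, with ${\rm pr}(\Delta_i=1)$ bounded away from zero. Moreover $p\to\infty$, $s=o(p)$ and $s+\Gamma\le n^{1-\epsilon}$ for some $\epsilon\in(0,1/2)$.

Define $z_\alpha$ by $\{1-2\bar\Phi(z_\alpha)\}^p=1-\alpha$, for a fixed $\alpha\in(0,1)$. For the square root (3), the Gaussian value of the pivotal detection boundary is $\lambda_n=n^{-1/2}z_\alpha$.

The *oracle* $\hat\beta$ minimizes $l_n$ among vectors supported in $\mathcal S$. Let $\mathcal O_n$ be the event that it exists and satisfies
$$\phi_n'\{l_n(\hat\beta)\}\max_{j\notin\mathcal S}|\partial_jl_n(\hat\beta)|\le\lambda_n.$$
SCAD and MCP are designed to return the oracle, and can do so only on $\mathcal O_n$. Put
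$$\gamma_n=\frac{\log p\,\log\Gamma}{\log n}.$$

**Theorem 3.** *Let assumption 4 hold with $\Gamma\to\infty$. Use the square root (3) and $\lambda_n=n^{-1/2}z_\alpha$. Then:*

*(i) ${\rm pr}(\mathcal O_n)=(1-\alpha)^{\exp(\gamma_n)}+o(1)$.*

*(ii) Suppose also that the nonzero $|\beta_j^*|$ are bounded away from zero and infinity, that $s\le n^{1/12}$ and that $\log p=O(\log n)$. For every sequence of penalties, the probability that (1) has a stationary point with support $\mathcal S$ is $(1-\alpha)^{\exp(\gamma_n)}+o(1)$.*

The next result shows that the square root is not to blame.

**Theorem 4.** *Let $\phi_n$ be deterministic concave transforms and $\lambda_n$ deterministic penalty levels. Suppose that $\liminf_n{\rm pr}_\vartheta(\Lambda>\lambda_n)\ge\alpha$ for the Gaussian design and a single $\vartheta$ satisfying assumption 1. Then for every sequence $\beta^*$ allowed by assumption 4 with $\Gamma\to\infty$, there are administrative censoring times, with event probability at least $p_0$ for large $n$, such that*
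$${\rm pr}(\mathcal O_n)\le(1-\alpha)^{\exp(\gamma_n)}+o(1).$$

Both theorems are proved in Appendix C.

*Location of the phase transition.* Theorem 3(ii) bounds the probability of exact support recovery for any algorithm that returns a stationary point, with the lasso as well as with SCAD. In that setting $\gamma_n\sim\log s\,\log p/(2\log n)$. If $p=n^a$, the probability tends to zero however slowly $s\to\infty$. Failure also occurs where the null calibration is valid, for example when $\log p=(\log n)^{2/3}$ and $s\sim p^{1/2}$.

*Size of the effect.* In the simulations of van Cutsem and Sardy (2025) with $n=200$, $p=75$, $s=5$ and $\alpha=0.05$, the mean of $\Gamma^2$ is $6.56$. The formula gives $0.90$, and they report a plateau near $0.9$ for SCAD. This is only an illustration, since the formula neglects bounded terms next to $\log\Gamma$.

**Remark 2.** The obstacle comes from using the loss to estimate the variance of the score. Replace $\phi_n(l_n)$ by $(n/d)^{1/2}l_n$, the familiar scaling by the number of events, and keep $\lambda_n=n^{-1/2}z_\alpha$. Lemma 4 and (10) below then give ${\rm pr}(\mathcal O_n)\to1-\alpha$ under assumption 4 whenever $s\le n^{1/4}$ and $\log p=O(\log n)$.

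## 3 Conclusions

Within the family of transformed partial likelihoods, the square root is essentially as good as possible. Its dimension condition can be removed only by a transform that decodes the arithmetic of the risk sets. Its probability of accepting the true model cannot be improved, over all censoring laws, by a concave transform of the same level. Reaching polynomial dimension with a growing signal requires a different normalization, such as the number of events.

Two questions remain. The exponent $1/12$ in Theorem 1 is not optimized, and Theorem 2 shows only that it cannot exceed one. Our results under alternatives assume independent Gaussian covariates.

## A Proof of Theorem 1

### A family of null mechanisms

Let $w$ be a continuous positive probability density on $[0,\tau]$, with $\tau\ge2$ and mean $m_w$. Let $q>0$ be such that $h_0(t)=qw(t)e^t<1$ on $[0,\tau]$, and let the censoring hazard be $1-h_0$. This mechanism $\vartheta(q,w)$ satisfies assumption 1.

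The observed time is a standard exponential stopped at $\tau$, and ${\rm pr}(\Delta=1\mid Y=t)=h_0(t)$ for $t<\tau$. Hence $p_0=q$, and the observed event times have density $w$.

Let $Q$ be uniform on a compact interval $I$ of admissible values of $q$. We write $E_w$ and ${\rm pr}_w$ when $Q$ is drawn first and the data follow $\vartheta(Q,w)$.

### A normal approximation at very small scales

Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. Put $H_n(t)=\sum_{n/4\le r\le n}\langle t\log r\rangle^2$ and $t_n=\exp(3n^{1/12})$.

**Lemma 1.** *For large $n$, $H_n(t)\ge cnt^2\log^2n$ if $|t|\le1/\log n$, and $H_n(t)\ge cn^{1/6}$ if $1/\log n\le|t|\le t_n$.*

*Proof.* Take $t>0$. In the first range $\langle t\log r\rangle=t\log r$, which gives the claim.

For $1\le i\le n/8$, consider the pairs $\{ki,k(i+1)\}$ with $n/(4i)\le k\le n/(2i)$. There are at least $n/(8i)$ of them, they lie in $[n/4,n]$, and no integer belongs to more than two. The triangle inequality gives
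$$H_n(t)\ge\frac n{32i}\bigl\langle t\log(1+1/i)\bigr\rangle^2.\tag{5}$$
The choice $i=1$ settles $1/\log n\le t\le1$.

Let $t\ge1$. Borwein, Erdélyi and Kós (1999) prove that for every $m\ge2$ there is a nonzero polynomial of degree at most $m$, with coefficients in $\{-1,0,1\}$, whose modulus on $[0,1]$ is at most $\exp(-cm^{1/2})$. Take $m=\lceil K\log^2(2t)\rceil$ with $K$ large, so that this bound is at most $1/t$. Write the polynomial as $y^hP(y)$ with $P(0)=\pm1$, and define
$$F(r)=\int_0^1y^{r-1}P(y)^2\,\frac{1-y}{\log(1/y)}\,{\rm d}y,\qquad r=1,2,\dots$$
The fraction lies in $(0,1)$, so $tF(2h+1)\le1$.

On $[0,1/3]$ we have $1/2\le|P|\le3/2$. Hence $F(1)\ge F(2)\ge c$ and $F(1)\le1+3F(2)$. By the Cauchy–Schwarz inequality the ratios $F(r+1)/F(r)$ are nondecreasing, so they all exceed an absolute constant. The first $r$ with $tF(r)\le1$ therefore satisfies $r\le2h+1$ and $tF(r)\ge c$. In particular $\langle tF(r)\rangle\ge c$.

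Now $\int_0^1y^{i-1}(1-y)/\log(1/y)\,{\rm d}y=\log(1+1/i)$. Expanding $P^2$ shows that $F(r)$ is a signed sum of at most $(m+1)^2$ numbers $\log(1+1/i)$ with $i\le2m+1$. One of them has $\langle t\log(1+1/i)\rangle\ge c/m^2$. Since $m=O(n^{1/6})$, (5) gives $H_n(t)\ge cn/m^5\ge cn^{1/6}$. ∎

**Lemma 2.** *If $f_n:\mathbb R\to[0,1]$ has total variation at most $\exp(2n^{1/12})$, then*
$$E_wf_n\{l_n(0)\}-Ef_n(Q\log n)\to0.$$

*Proof.* First fix $q$. Put $L=nl_n(0)=\sum_i\Delta_i\log R_i$, $\mu=nq(\log n-m_w)$ and $\sigma=\{nq(1-q)\}^{1/2}\log n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\log(R_i/n)=-Y_i+O_{\rm pr}(n^{-1/2})$ uniformly in $i$. Thus $L=d\log n-nqm_w+O_{\rm pr}(n^{1/2})$, and
$$(L-\mu)/\sigma\Rightarrow\xi\sim\mathcal N(0,1).\tag{6}$$

Since $e^{-\tau}<1/4$, outside an event of probability $e^{-cn}$ each integer in $[n/4,n]$ equals $R_i$ for some subject with $Y_i<\tau$. Given the observed times, the indicators are independent, and those of these subjects have means bounded away from $0$ and $1$. Therefore
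$$|Ee^{{\rm i}tL}|\le e^{-cn}+e^{-cH_n(t)}.\tag{7}$$

Let $g$ be the convolution of the law of $L$ with the de la Vallée Poussin kernel. This kernel is integrable, and its Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. In particular $|g|\le1$.

We apply Esseen's smoothing inequality, which allows a signed density (Petrov, 1975, Chapter V). With (7) and Lemma 1, it gives
$$\sup_x\Bigl|{\rm pr}(L\le x)-\int_{-\infty}^xg\Bigr|\le\frac K{t_n}+K\int_1^{t_n}\frac{|Ee^{{\rm i}tL}|}t\,{\rm d}t=O(1/t_n).$$
Integration by parts then shows that $Ef(L)-\int fg\to0$ for any $f:\mathbb R\to[0,1]$ of variation $o(t_n)$.

By Fourier inversion, $\sigma g(\mu+\sigma x)\to\Phi'(x)$ uniformly in $x$. To see this, use (6) and dominated convergence on $|t|\le1/\log n$, where (7) is at most $e^{-cn}+e^{-c\sigma^2t^2}$. The range $1/\log n\le|t|\le2$ contributes $O\{\sigma\exp(-cn^{1/6})\}$.

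Take $f(x)=f_n(x/n)1\{|x-\mu|\le A\sigma\}$, and let $n\to\infty$ and then $A\to\infty$. This gives
$$Ef_n\{l_n(0)\}-Ef_n\{(\mu+\sigma\xi)/n\}\to0.$$
We average over $q$ by dominated convergence. For fixed $\xi$, the map $q\mapsto(\mu+\sigma\xi)/(n\log n)$ tends to the identity in $C^1(I)$. Its value at $Q$ thus tends to $Q$ in total variation, which proves the lemma. ∎

### Conclusion of the proof

Define $b$ by $p\bar\Phi(b)=1$. Pass to a subsequence on which $b^2\ge2a\log n$ for some $a>0$, and put $\Xi(y)=b^2\log(y/b)$.

We claim that $\Xi(\|Z\|_\infty)$ is tight and has integrable limit laws. It is enough to prove this for $b(\|Z\|_\infty-b)$. The upper tail at $x>0$ is at most $2p\bar\Phi(b+x/b)\le2e^{-x}$. For the lower tail, Slepian's inequality shows that $\|Z\|_\infty$ stochastically dominates the maximum of $p$ standard normals with common correlation $1/\log p$. Under the same normalization, that maximum converges in law to a Gumbel variable plus an independent $\mathcal N(-1,2)$. This proves the claim.

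Put $\psi_n(u)=b^2\log\{u^{1/2}\phi_n'(u)\}$ and $k_n(m)=\tfrac12b^2\log(\log n-m)$. For fixed $0\le m<m'$ and large $n$,
$$k_n(m)-k_n(m')\ge a(m'-m).\tag{8}$$
Under ${\rm pr}_w$, with $p_0=Q$ in the definition of $W$, relation (6) and $b^2=o(n^{1/2})$ give
$$G_n:=\Xi(n^{1/2}\Lambda)-\Xi(W)=b^2\log\bigl[Q^{1/2}\phi_n'\{l_n(0)\}\bigr]=\psi_n\{l_n(0)\}-k_n(m_w)+o_{\rm pr}(1).$$

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz with compact support, and set
$$f_n(u)=\chi\{\psi_n(u)-k_n(m_w)\}\,1\{1\le u\le\log n\}.$$
For large $n$, $f_n$ is unchanged if $\phi_n'$ is clipped to $[1/2,\log n]$. The logarithm of the clipped function has variation at most $KV(\phi_n)\log n$. So $f_n$ has variation at most $Kb^2\{1+V(\phi_n)\}\log n$, and Lemma 2 yields
$$E_w\chi(G_n)-E\chi\{\psi_n(Q\log n)-k_n(m_w)\}\to0.\tag{9}$$
The variable $\psi_n(Q\log n)$ does not depend on $w$.

*Part (i).* Shrink $I$ to a compact interval, and take $w(t)\propto e^{-t}$ with $\tau=2$ and with $\tau=3$. Both hazards are then constant, every $q\le0.8$ is admissible, and the two means differ.

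Suppose that $D_n\to0$ for all these mechanisms. By (2), along a further subsequence and under each mixture, $\{\Xi(n^{1/2}\Lambda),\Xi(W)\}$ converges in law to a pair with equal integrable marginals. So $G_n$ has a limit law of mean zero under each mixture. By (8) and (9), the two limit laws are translates of each other by a nonzero constant. This is a contradiction.

*Part (ii).* Suppose that $\limsup_nD_n(\vartheta)\le1/2-2\varepsilon$ for every $\vartheta$. Choose $A$ with ${\rm pr}\{|\Xi(\|Z\|_\infty)|>A\}\le\varepsilon$. Fatou's lemma and (2) give
$${\rm pr}_w\{|\Xi(n^{1/2}\Lambda)|\le A\}\ge3\varepsilon-o(1),\qquad{\rm pr}_w\{|\Xi(W)|>A\}\le\varepsilon+o(1).$$
By (9), the event $|\psi_n(Q\log n)-k_n(m_w)|\le2A+1$ has probability at least $2\varepsilon-o(1)$.

Take finitely many uniform densities $w$, more than $1/\varepsilon$ in number, whose means are more than $(4A+2)/a$ apart. Take an interval $I$ admissible for all of them. By (8) the corresponding events are disjoint, which is impossible.

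*Part (iii).* Rescale $\phi_n$ and $\lambda_n$ so that $n^{1/2}\lambda_n=b$. Choose $A$ with ${\rm pr}\{|\Xi(\|Z\|_\infty)|>A\}\le\varepsilon/2$. Suppose that the level eventually lies in $[\varepsilon,1-\varepsilon]$ for every $\vartheta(q,w)$. Given $Q=q$, each of the events $G_n\ge-A$ and $G_n\le A$ then has probability at least $\varepsilon/2-o(1)$.

By (6), $l_n(0)$ lies between the two values $q(\log n-m_w\pm1)$ with probability tending to one. Since $\phi_n'$ is nonincreasing, for each $q$ and all large $n$,
$$\psi_n\{q(\log n-m_w-1)\}\ge k_n(m_w+1)-A,\qquad\psi_n\{q(\log n-m_w+1)\}\le k_n(m_w-1)+A.$$
For fixed $m$, the total variation distance between $Q(\log n-m)$ and $Q\log n$ tends to zero. For any two densities $w$ and $w'$, we thus have with probability tending to one
$$k_n(m_w+1)-A\le\psi_n(Q\log n)\le k_n(m_{w'}-1)+A.$$
This contradicts (8) when $m_{w'}-m_w>2+2A/a$. ∎

## B Proof of Theorem 2

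The bound on $V(\phi_n)$ follows from the construction. Order the observations, breaking ties at random, and let $\tilde\Delta_i$ be the indicator of rank $i$. Almost surely no event is tied, so
$${\rm ord}_2(M)-d=\sum_ic_i\tilde\Delta_i,\qquad c_i={\rm ord}_2(n-i+1)-1.$$
We have $\sum_ic_i^2=O(n)$. By Legendre's formula, $k-{\rm ord}_2(k!)$ is the sum of the binary digits of $k$. Hence the sum of the $c_i$ over any interval of indices is $O(\log n)$.

Let $U_i$ be the randomized probability integral transform of $Y_i$, which is uniform and induces the above ordering. Put $g(u)={\rm pr}(\Delta_i=1\mid U_i=u)$. Condition on $U_{(j)}=u$ and on $\tilde\Delta_j$, where $j\ge2$. The $j-1$ earlier observations then form an independent sample conditioned on $U<u$. One located at $ux$ has rank $1+B_x$, with $B_x\sim{\rm Bin}(j-2,x)$. Therefore
$$E\Bigl(\sum_{i<j}c_i\tilde\Delta_i\Bigm|U_{(j)}=u,\tilde\Delta_j\Bigr)=(j-1)\int_0^1g(ux)\,E(c_{1+B_x})\,{\rm d}x.$$

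The binomial probabilities are unimodal, with maximum at most $K\{jx(1-x)\}^{-1/2}$. Summation by parts gives $|E(c_{1+B_x})|\le K\{jx(1-x)\}^{-1/2}\log n$. The conditional expectation is thus $O(n^{1/2}\log n)$, and
$$E\{{\rm ord}_2(M)-d\}^2\le\sum_jc_j^2+Kn^{1/2}\log n\sum_j|c_j|=O(n^{3/2}\log n).$$

It follows that ${\rm ord}_2(M)/n=p_0+O_{\rm pr}(n^{-1/5})$. Hence $n^{1/2}\Lambda=W+O_{\rm pr}\{n^{-1/5}(\log2p)^{1/2}\}$. By Chernozhukov et al. (2015),
$$\sup_t{\rm pr}(|\|Z\|_\infty-t|\le\varepsilon)\le4\varepsilon\{(2\log2p)^{1/2}+1\}.$$
Assumptions 2 and 3 give $\log p=O(n^{1/7})$, so $n^{-1/5}\log2p\to0$. The theorem now follows from (2). ∎

## C Proofs of Theorems 3 and 4

### The loss and the residuals under a signal

In this appendix $x_i$ and $\beta$ are restricted to the coordinates in $\mathcal S$, and $X_j$ is a noise column. Write $L=nl_n$, $\eta_i=x_i^{\rm T}\beta^*$ and $N=n/(1+\Gamma)$. Changing time by the cumulative baseline hazard leaves $L$ almost surely unchanged. We may thus take $T_i=\mathcal E_ie^{-\eta_i}$, with independent standard exponentials $\mathcal E_i$.

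Let $i_k$ be the subject who has the $k$th event. Let $\pi_k(\beta)$ be the probability vector on its risk set with $\pi_{ki}(\beta)\propto\exp(x_i^{\rm T}\beta)$. Put $v(\beta)=\sum_k\pi_k(\beta)$ and $u(\beta)=\Delta-v(\beta)$, so that $\partial_jL(\beta)=-X_j^{\rm T}u(\beta)$. An omitted argument means $\beta^*$.

Given the covariates, the censoring times, the earlier events and the time of the $k$th event, $i_k$ has law $\pi_k$. All martingales below refer to this conditioning and stop at $k=d$.

**Lemma 3.** *Under assumption 4,*
$$L(\beta^*)=d\log N+O_{\rm pr}(n),\qquad\|u\|^2=d+O_{\rm pr}(nN^{-1/2}),\qquad\max_iv_i=O_{\rm pr}(\log n).$$

*Proof.* Let $A_i=\sum_{j:Y_j\ge Y_i}e^{\eta_j-\eta_i}$, so that $L(\beta^*)=\sum_i\Delta_i\log A_i$. Condition on subject $i$, with $\Delta_i=1$.

The density of $\log T_1$ is $f(y)=E\{e^{y+\eta_1}\exp(-e^{y+\eta_1})\}$. It is the convolution of a Gumbel density with a normal law of variance $\Gamma^2$, so $f\le2/(1+\Gamma)$. The conditional mean of $A_i$ is therefore at most $1+nf(\log T_i)/\mathcal E_i\le1+2N/\mathcal E_i$. This gives $E\{\Delta_i(A_i/N)^{1/2}\}\le K$.

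In the other direction, every member of
$$J_i=\{j\ne i:\ \eta_i-1\le\eta_j\le\eta_i,\ \mathcal E_j\ge\mathcal E_i,\ C_j\ge C_i\}$$
is at risk at $T_i$, so $A_i\ge(1+|J_i|)/e$. Write $\eta_i=\Gamma\zeta_i$ with $\zeta_i$ standard normal, and let $S_C(t)={\rm pr}(C_1\ge t)$. Conditionally, $|J_i|\sim{\rm Bin}(n-1,\omega_i)$ with
$$\omega_i\ge e^{-\mathcal E_i}\,S_C(C_i)\,\Phi'(|\zeta_i|+1)/(1+\Gamma).$$
The conditional mean of $1/(1+|J_i|)$ is at most $1/(n\omega_i)$. The three random factors in the display are independent and have bounded moments of order $-1/2$. Hence $E\{\Delta_i(N/A_i)^{1/2}\}\le K$. The two moment bounds give $E\{\Delta_i|\log(A_i/N)|\}\le K$, which proves the first claim.

Since $(1-x)e^x\le1$, the process $1\{i\notin\{i_1,\dots,i_k\}\}\exp(\sum_{l\le k}\pi_{li})$ is a supermartingale. The maximal inequality gives ${\rm pr}(v_i>x+1)\le e^{-x}$, which proves the third claim.

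Finally, $u=\sum_k\xi_k$, where $\xi_k$ is the unit vector at $i_k$ minus $\pi_k$. We have $\|\xi_k\|^2=1-2\pi_{ki_k}+\|\pi_k\|^2$ and, since $A_i\ge1$,
$$E\sum_k\|\pi_k\|^2=E\sum_k\pi_{ki_k}=nE(\Delta_1/A_1)\le KnN^{-1/2}.$$
The cross term $\sum_k\xi_k^{\rm T}\sum_{l<k}\xi_l$ is a martingale. Its variance is at most $E\sum_k(\sum_{l<k}\pi_{li_k})^2\le E\sum_iv_i^2=O(n)$. This proves the second claim. ∎

**Lemma 4.** *Under assumption 4, the oracle exists and is unique with probability tending to one. Moreover*
$$L(\hat\beta)=d\log N+O_{\rm pr}(n),\qquad\|u(\hat\beta)\|^2\ge d+O_{\rm pr}(n^{1-\epsilon/3}),$$
*with equality in the second relation if $s\le n^{1/4}$.*

*Proof.* We may assume $s\ge1$. We first show that $\mathcal D=L(\beta^*)-\inf L$ is $O_{\rm pr}(s\log n)$.

Classify $\beta\in\mathbb R^s$ by the signs of $(x_j-x_i)^{\rm T}\beta-k/n$, over all $i,j$ and all integers $|k|\le n^3$. A family of $H$ affine functions on $\mathbb R^s$ has at most $(2H+1)^s$ sign patterns, so there are $n^{O(s)}$ classes. Choose a representative of each, as a function of the covariates.

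If $L(\beta)\le L(0)$, all exponents in $L(\beta)$ are below $n^2$, since $L(0)\le n\log n$. At the representative $\beta'$, each exponent is either larger by at most $1/n$ or below $-n^2$. Hence $L(\beta')\le L(\beta)+2$. Given the covariates,
$$\exp\{L(\beta^*)-L(\beta')\}=\prod_k\pi_{ki_k}(\beta')/\pi_{ki_k}$$
has mean one. Markov's inequality and a union bound give the claim on $\mathcal D$.

Suppose that the convex function $L$ is not coercive or not strictly convex. Then some $\theta\ne0$ has $(x_j-x_i)^{\rm T}\theta\le0$ whenever $j$ is at risk at event $i$. Almost surely, for all $\theta\ne0$, fewer than $2s$ subjects share their value of $x_i^{\rm T}\theta$ with another. This is because the differences $x_j-x_i$ along any $s$ edges of a forest are linearly independent. Hence $\lim_{r\to\infty}L(r\theta)\le2s\log n$. By Lemma 3 and the bound on $\mathcal D$, this has vanishing probability. Existence, uniqueness and the first relation follow.

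Write $\hat v=v(\hat\beta)$. Since $\nabla L(\hat\beta)=0$, we have $\mathcal D=\sum_k{\rm KL}\{\pi_k(\hat\beta),\pi_k\}$, a sum of Kullback–Leibler divergences. The log-sum inequality and $\sum_i\hat v_i=\sum_iv_i=d$ give
$$\mathcal D\ge\sum_i\{\hat v_i\log(\hat v_i/v_i)-\hat v_i+v_i\}\ge\sum_i\frac{(\hat v_i-v_i)^2}{2\max(\hat v_i,v_i)},$$
where terms with $\hat v_i=v_i=0$ are omitted.

Let $B=\max(1,\max_iv_i)$ and $\bar v_i=\min(\hat v_i,B)$. Truncation decreases each term of the last sum, so $\|\bar v-v\|^2\le2B\mathcal D$. It also decreases $|\Delta_i-\hat v_i|$. Hence $\|u(\hat\beta)\|\ge\|u\|-(2B\mathcal D)^{1/2}$, which proves the inequality.

The display also gives $\|\hat v-v\|^2\le2(B+\|\hat v-v\|)\mathcal D$. So $\|\hat v-v\|=O_{\rm pr}(s\log n)$, which proves equality for $s\le n^{1/4}$. ∎

### Proof of Theorem 3(i)

As in Wainwright (2009) for the linear model, we condition on everything except the noise columns. The variables $X_j^{\rm T}u(\hat\beta)/\|u(\hat\beta)\|$ are then independent standard normals. For any transform, with $\theta_n(y)=n^{1/2}\lambda_n/\phi_n'(y)$,
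$${\rm pr}(\mathcal O_n)=E\{1-2\bar\Phi(t)\}^{p-s}+o(1),\qquad t=\frac{n^{1/2}\theta_n\{l_n(\hat\beta)\}}{\|u(\hat\beta)\|}.\tag{10}$$
We have $2p\bar\Phi(z_\alpha)\to-\log(1-\alpha)$ and $z_\alpha^2\sim2\log p$. Mills' ratio is decreasing and equivalent to $1/t$, so
$$\bar\Phi(t)\ge\bar\Phi(z_\alpha)\exp\{(z_\alpha^2-t^2)/2\}\qquad(0\le t\le z_\alpha),\tag{11}$$
and the two sides are equivalent if $t/z_\alpha\to1$.

For the square root, $t^2=z_\alpha^2L(\hat\beta)/\{(\log n-1)\|u(\hat\beta)\|^2\}$. Lemma 4 and $\Gamma\to\infty$ give
$$\frac{z_\alpha^2-t^2}2\ge\frac{z_\alpha^2}2\cdot\frac{\log\Gamma+O_{\rm pr}(1)}{\log n}=\gamma_n\{1+o_{\rm pr}(1)\}.\tag{12}$$

It suffices to treat subsequences on which $\gamma_n\to\gamma\in[0,\infty]$. If $\gamma=\infty$, relations (10)–(12) give ${\rm pr}(\mathcal O_n)\to0$. If $\gamma<\infty$, both $\log p$ and $\log\Gamma$ are $o(\log n)$, because both diverge. Then $s\le p\le n^{1/4}$ for large $n$, so (12) is an equality and $t/z_\alpha\to1$. Hence $2(p-s)\bar\Phi(t)\to-e^\gamma\log(1-\alpha)$ in probability, and the claim follows from (10). ∎

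### Proof of Theorem 3(ii)

We write $\tilde O$ for $O_{\rm pr}$ up to powers of $\log n$. Here $\Gamma\asymp s^{1/2}$ and $R:=\max_i\|x_i\|=\tilde O(s^{1/2})$.

*Curvature.* With $x^{\otimes2}=xx^{\rm T}$,
$$\nabla^2L(\beta^*)=\tfrac12\sum_k\sum_{i,j}\pi_{ki}\pi_{kj}(x_i-x_j)^{\otimes2}.$$
Replacing the average over $i$ by its value at $i_k$ changes this matrix by a martingale of Frobenius norm $O_{\rm pr}(R^2n^{1/2})$.

For $i=i_k$ and $j$ at risk, $T_ie^{\eta_j}\le\mathcal E_j$. Hence $A_i\le\sum_j\mathcal E_j/\mathcal E_i$. On the event $\sum_j\mathcal E_j\le2n$, this gives $\pi_{kj}\ge\mathcal E_i/(2en)$ for $j\in J_i$. Therefore
$$\nabla^2L(\beta^*)\succeq\frac1{4en}\sum_{i\ne j}\Delta_i\mathcal E_i1\{j\in J_i\}(x_i-x_j)^{\otimes2}-\tilde O(sn^{1/2})I_s.$$
The entries of the summand have bounded second moments. By the variance bound for U-statistics, the first term is within $O_{\rm pr}(sn^{1/2})$ of its mean.

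With probability bounded below, $\Delta_1=1$ and $\mathcal E_1$, $1/\mathcal E_1$, $1/S_C(C_1)$ and $|\zeta_1|$ are at most a constant. Given this, the event $\{2\in J_1,\ \eta_2\le\eta_1-1/2\}$ has probability at least $c/\Gamma$. On it, the component of $x_1-x_2$ along $\beta^*$ is at least $1/(2\Gamma)$. The orthogonal components are centred, have variance $2$, and are independent of each other and of all these variables. So the mean of the summand is at least $c\Gamma^{-3}I_s$. Hence, with probability tending to one,
$$\nabla^2L(\beta^*)\succeq cns^{-3/2}I_s.$$
The bound extends, with a smaller $c$, to the ball $\|\beta-\beta^*\|\le1/R$, where the weights change by a factor of at most $e^2$.

*Stationary points.* Let $\tilde\beta$ be any stationary point of (1) restricted to $\mathcal S$. One exists with probability tending to one, because $L$ is then coercive. Stationarity gives $\tilde\beta^{\rm T}\nabla L(\tilde\beta)\le0$, so $L(\tilde\beta)\le L(0)$ by convexity. It also gives
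$$\|\nabla L(\tilde\beta)\|_\infty\le z_\alpha\{L(\tilde\beta)/(\log n-1)\}^{1/2}\le2z_\alpha n^{1/2}.$$
The martingale $\nabla L(\beta^*)$ has norm $O_{\rm pr}(Rn^{1/2})$.

With $\delta=\tilde\beta-\beta^*$, convexity along the segment from $\beta^*$ to $\tilde\beta$ gives
$$cns^{-3/2}\min(\|\delta\|,1/R)\le\|\nabla L(\tilde\beta)-\nabla L(\beta^*)\|=\tilde O\{(ns)^{1/2}\}.$$
Uniformly over such points, we obtain $\|\delta\|=\tilde O(s^2n^{-1/2})$ and $|L(\tilde\beta)-L(\beta^*)|=\tilde O(s^{5/2})$. In particular, with probability tending to one they all have support $\mathcal S$.

*Noise scores.* Put $a_i=\sum_k\pi_{ki}(x_i-\sum_l\pi_{kl}x_l)$, so that $\|a_i\|\le2Rv_i$. For $j\notin\mathcal S$, Taylor's formula gives
$$\partial_jL(\tilde\beta)-\partial_jL(\beta^*)=\delta^{\rm T}\sum_iX_{ij}a_i+O(n\|X_j\|_\infty R^2\|\delta\|^2).$$
The $a_i$ are independent of the noise columns, so $\max_j\|\sum_iX_{ij}a_i\|=\tilde O\{(ns)^{1/2}\}$. The right-hand side is thus $\tilde O(s^5)=\tilde O(n^{5/12})$, uniformly in $j$ and $\tilde\beta$.

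Let $t_*^2=z_\alpha^2L(\beta^*)/\{(\log n-1)\|u\|^2\}$. Up to events of vanishing probability, the existence of a stationary point of (1) with support $\mathcal S$ lies between the two events
$$\max_{j\notin\mathcal S}|X_j^{\rm T}u|/\|u\|\le t_*\pm n^{-1/13}.$$
The shift changes $t_*^2$ by $o_{\rm pr}(1)$, and by Lemma 3, $t_*$ satisfies (12) with equality. The computation of part (i) completes the proof. ∎

### Proof of Theorem 4

By concavity, $\theta_n$ is nondecreasing. Put $r_n=(\log\Gamma)^{1/2}$ and $y_n=p_0(\log n-r_n)$, and fix $\alpha'\in(0,\alpha)$.

Under $\vartheta$, Lemma 3 with $\beta^*=0$ shows that $l_n(0)>y_n$ and $\|u\|^2\le np_0(1+n^{-1/3})$ with probability tending to one. The assumption on the level therefore forces, for large $n$,
$$\theta_n(y_n)^2\le p_0(1+n^{-1/3})z_{\alpha'}^2.$$

Under $\beta^*$, censor every subject at the $q_n$-quantile of $T_1$, where
$$q_n=\min\Bigl\{\frac{p_0\log n}{\log n-\log\Gamma+2r_n},\ \frac{1+p_0}2\Bigr\}.$$
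Assumption 1 gives $p_0<1$, so $p_0\le q_n<1$ for large $n$. By Lemma 4,
$$l_n(\hat\beta)=q_n(\log n-\log\Gamma)+O_{\rm pr}(1)\le p_0(\log n-2r_n)+O_{\rm pr}(1),$$
which is below $y_n$ with probability tending to one. The threshold in (10) then satisfies $t^2\le z_{\alpha'}^2(p_0/q_n)\{1+O_{\rm pr}(n^{-\epsilon/3})\}$. Hence
$$(z_{\alpha'}^2-t^2)/2\ge\{1+o_{\rm pr}(1)\}\min(\gamma_n,c\log p).$$
Since $p\to\infty$, (10) and (11) give ${\rm pr}(\mathcal O_n)\le(1-\alpha')^{\exp(\gamma_n)}+o(1)$. Letting $\alpha'\uparrow\alpha$ proves the theorem. ∎
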